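\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\saer}{\textnormal{\textsc{saer}}}
\newcommand{\raes}{\textnormal{\textsc{raes}}}
\newcommand{\Prc}[1]{\mathbf{Pr}\left(#1\right)}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}

\title{\textbf{A Short Proof for Parallel Load Balancing\\
on Constrained Client-Server Topologies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

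\begin{abstract}
We consider $n$ clients and $n$ servers joined by a fixed bipartite graph.
Every client holds at most $d=\bigO(1)$ balls and has to place them on adjacent
servers. Clementi, Natale and Ziccardi showed that their threshold protocol
\saer, with a large enough constant threshold, does so in $\bigO(\log n)$ rounds
and with linear work, w.h.p., provided that the minimum client degree is
$\Omega(\log^2 n)$ and no server degree exceeds it by more than a constant factor.

We give a short, self-contained proof of this theorem. It consists of a counting
observation, one standard tail bound and a deterministic induction. A single
estimate yields both the completion time and the work, on regular and irregular
graphs alike.

Under the same condition on the server degrees, the proof only needs minimum
client degree $\Omega(\log n)$. An example shows that this order is the smallest
possible for \saer\ with a constant threshold.
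\end{abstract}

\section{Introduction}

\subsection{The Framework and our Goal}

In the constrained \emph{Load-Balancing} problem, a bipartite graph tells each of
$n$ clients which of $n$ servers it may use. The clients own a bounded number of
balls each. The aim is to place all the balls in few synchronous rounds, with few
messages, and with only a constant number of balls on any server.

Clementi, Natale and Ziccardi \cite{CNZ20} proposed the protocol \saer\ for this
task. In each round, every ball not yet placed sends a request to a random server
adjacent to its client. A server accepts as long as the total number of requests
it has received stays within a fixed threshold. In the round in which the
threshold is exceeded the server becomes \emph{burned}: it rejects all the
requests of that round and all later ones. The main theorem of \cite{CNZ20}
states that, on almost-regular graphs of degree $\Omega(\log^2 n)$, a large
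constant threshold gives $\bigO(\log n)$ rounds and $\Theta(n)$ messages, with
high probability.\footnote{That is, with probability $1-n^{-\Omega(1)}$,
abbreviated w.h.p. All logarithms are natural.}

A proof has to deal with two difficulties. The first is feedback: rejections
create new requests, which burn more servers, and in a sparse graph a client may
lose its whole neighborhood. The second is that servers reject in batches, so the
fate of a request depends on the other requests of the same round. Our goal is to
handle both as directly as possible.

\subsection{Our Contribution}

We prove the main theorem of \cite{CNZ20} in full, with explicit constants and
without using any result of that paper (Theorem~\ref{thm:main}). The argument
works on almost-regular graphs of degree $\Omega(\log n)$. On the other hand, for
every constant threshold there are regular graphs, of degree a small constant
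times $\log n$, on which \saer\ is unlikely ever to terminate
(Proposition~\ref{prop:lower}). The behavior of \saer\ at degree $o(\log^2 n)$
was left open in \cite{CNZ20}, and these two results determine the order of the
degree that it needs in the worst case.

\medskip
\noindent\textbf{The Proof: An Overview.}
We count requests cumulatively and never track their decay from round to round.
Fix a set $W$ of clients and reveal the requests of each round one at a time,
those of $W$ last. Call a request of $W$ \emph{late} if its server has already
reached half of the threshold when the request is revealed. Unlike rejection,
lateness is decided on the spot. Moreover, in every execution, $W$ has at most
twice as many rejected requests as late ones. This removes the second difficulty.

The feedback is then handled by an induction with two steps. If the clients
around each server have sent $\bigO(1)$ requests on average, then the servers
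around each client have received $\bigO(1)$ requests on average, so at most one
eighth of them have reached half of the threshold. In that case, up to an
additive $\bigO(\log n)$, at most a quarter of the requests of $W$ are late and
at most half are rejected. So $W$ sends at most two requests per ball, plus
$\bigO(\log n)$. Taking for $W$ the neighborhood of a server closes the
induction. Taking a single client bounds the time, and taking all clients bounds
the work.

\medskip
\noindent\textbf{Remark.}
The proof applies word for word to the protocol \raes\ of Becchetti et
al.\ \cite{BCNPT20}, so no comparison between the two processes is needed
(Corollary~\ref{cor:raes}).

\subsection{Previous Work}

We discuss only the work on which our argument draws. The parallel
balls-into-bins model goes back to Adler et al.\ \cite{ACMR98}, and the wider
literature is surveyed in \cite{CNZ20}.

\smallskip
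\noindent\textbf{Threshold Protocols on Dense Graphs.}
Becchetti et al.\ \cite{BCNPT20} introduced \raes\ and analyzed it on regular
graphs of degree $\Omega(n)$. There the feedback is harmless, because a global
count shows that few nodes can be heavily loaded. Two of our ingredients come
from this setting. Nodes at half capacity appear in the encoding argument of
\cite{BCNPT20}, where they are called semi-saturated. Cruciani
\cite[Lemma~5.2]{C26} bounds the probability that all the requests of a given set
are rejected in one round. He first reveals the requests outside the set, marks
the receivers at half capacity, and then takes a union bound over the ways in
which the remaining requests can collide. Our Lemma~\ref{lem:late} uses the same
order of exposure and the same threshold. It replaces the union bound by a
deterministic inequality, which can be summed over rounds and needs no density.
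Classifying a ball by the number of earlier arrivals at its bin is also familiar
from the heights of Azar et al.\ \cite{ABKU99}.

\smallskip
\noindent\textbf{Threshold Protocols on Sparse Graphs.}
The only earlier proof of the theorem that we know of is that of
\cite{CNZ20}; we describe the arXiv version. From it we keep the idea of bounding
the number of heavily requested servers in a neighborhood by the total number of
requests that the neighborhood has received. That proof couples the surviving
balls with independent variables,\footnote{Batch rejections make this step
delicate. Appendix~C of that version bounds the survival probability of a ball
given the fates of other balls, and the bound does not hold as written. On
$K_{n,n}$, with $cd$ an integer and $n>c$, if exactly $cd$ of the other balls are
rejected in the first round, then the remaining ball is rejected with probability
one. Our proof has no such step.} applies a Chernoff bound for negatively
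associated variables, and solves a nonlinear recurrence for the decay of the
traffic. A second stage takes over when the traffic of a neighborhood drops to
$\bigO(\log n)$. The work is bounded separately by bounded differences, and the
analysis is repeated for irregular graphs. None of these steps appears below. The
hypothesis $\Omega(\log^2 n)$ arises there from paying a deviation of
$\bigO(\log n)$ in each of $\bigO(\log n)$ rounds. With cumulative counts we pay
it once.

\smallskip
\noindent\textbf{Tail Bounds for Dependent Trials.}
Our only probabilistic tool compares a sum of indicators with the sum of their
conditional probabilities. Bounds of this kind are due to Freedman \cite{F73};
see also \cite{HRMS20}. The form we need is proved in a few lines in
Appendix~\ref{app:tool}.

\section{The SAER Protocol and the Main Theorem}

\subsection{Preliminaries}

Let $G=((\sC,\sS),E)$ be a bipartite graph with a set $\sC$ of $n\ge2$ clients
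and a set $\sS$ of $n$ servers. We write $N(x)$ for the neighborhood of a node
$x$ and $\Delta_x=|N(x)|$ for its degree, and we set
\[
 \delta=\Delta_{\min}(\sC)=\min_{v\in\sC}\Delta_v
 \qquad\text{and}\qquad
 \Delta_{\max}(\sS)=\max_{u\in\sS}\Delta_u .
\]
Each client owns at most $d$ balls. For $W\subseteq\sC$, let $m(W)\le d|W|$ be
the number of balls owned by the clients in $W$, and let $m=m(\sC)$.

A \emph{request} is one attempt to place a ball, and a ball is \emph{alive} until
one of its requests is accepted. The \emph{completion time} is the number of
rounds until no ball is alive. The \emph{work} is the number of messages. Since
every request gets one answer, the work is twice the number of requests.

\subsection{The Protocol}

\begin{algorithm}[H]
\caption{Round $t$ of \saer$(c,d)$ \cite{CNZ20}}
\begin{algorithmic}[1]
\State \textsc{Phase 1:}
\For{each client $v$ and each alive ball of $v$}
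  \State send a request to an independent, uniformly random server of $N(v)$
\EndFor
\State \textsc{Phase 2:}
\For{each server $u$}
  \If{$u$ has received more than $cd$ requests in rounds $1,\dots,t$}
     \State $u$ is \emph{burned} and rejects every request of round $t$
  \Else
     \State $u$ accepts every request of round $t$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remarks.}
(i) The protocol \raes$(c,d)$ differs only in Phase~2: a server rejects the
requests of a round exactly when accepting them would give it more than $cd$
balls. In both protocols, no server ever holds more than $cd$ balls.

\noindent(ii) Both protocols have the following property, which is all that our
upper bounds use about the rejection rule.
\begin{itemize}
\item[(T)] A server rejects a request in round $t$ only if it has received at
least $cd$ requests in rounds $1,\dots,t$.
\end{itemize}

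\subsection{Performance Analysis of SAER}

\begin{theorem}\label{thm:main}
Let $\eta>0$, let $\rho\ge1$, and let $d\ge1$ be an integer. Suppose that
\[
 \Delta_{\min}(\sC)\ge\eta\log n,\qquad
 \Delta_{\max}(\sS)\le\rho\,\Delta_{\min}(\sC),\qquad
 c\ge 64\rho+\frac{432}{\eta}+2 .
\]
Then, with probability at least $1-4/n^2$, \saer$(c,d)$ completes within
$2d+12\log n$ rounds and its work lies between $2m$ and $4m+24\log n$.
\end{theorem}

For constant $d$ the time is $\bigO(\log n)$ and the work is $\bigO(n)$. The work
is $\Theta(n)$ whenever $m=\Omega(n)$, in particular in the case $m=dn$ analyzed
in \cite{CNZ20}. The constant $c$ depends only on $\eta$ and $\rho$, and
$\log^2n\ge\log n$ for $n\ge3$. Hence Theorem~\ref{thm:main} contains
\cite[Theorem~1]{CNZ20}. By Remark~(ii), its proof also gives the following.

\begin{cor}\label{cor:raes}
Under the hypotheses of Theorem~\ref{thm:main}, the same conclusion holds for
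\raes$(c,d)$.
\end{cor}

The next statement shows that $\eta\log n$ cannot be replaced by any function in
$o(\log n)$ for \saer. It is proved in Appendix~\ref{app:lower} and plays no part
in the proof of Theorem~\ref{thm:main}.

\begin{prop}\label{prop:lower}
For every constant $c>0$ and every constant integer $d\ge1$, there are
$\varepsilon>0$ and an infinite family of $\Delta$-regular bipartite graphs with
$\Delta=(\varepsilon-o(1))\log n$ on which \saer$(c,d)$, started with $d$ balls
per client, runs forever with probability $1-o(1)$.
\end{prop}

\section{Proof of Theorem \ref{thm:main}}

Set $\lambda=3\log n$. For $W\subseteq\sC$, let $Q_t(W)$ be the number of
requests sent by the clients of $W$ in rounds $1,\dots,t$. We follow these counts
for the at most $2n+1$ sets in the family
\[
 \sW=\bigl\{\{v\}:v\in\sC\bigr\}\cup\bigl\{N(u):u\in\sS\bigr\}\cup\{\sC\}.
\]

\begin{lemma}\label{lem:key}
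Under the hypotheses of Theorem~\ref{thm:main}, with probability at least
$1-4/n^2$, for all $t\ge1$ and all $W\in\sW$,
\begin{equation}\label{eq:key}
 Q_t(W)\le 2m(W)+4\lambda .
\end{equation}
\end{lemma}

The theorem follows at once. If a client $v$ sends a request in round $t$, then
it has sent one in every earlier round, so
$t\le Q_t(\{v\})\le 2d+12\log n$. With $W=\sC$, we see that the total number of
requests is at most $2m+12\log n$. It is at least $m$, and the work is twice this
number.

\subsection{Proof of Lemma \ref{lem:key}}

Let $h=\lfloor cd/2\rfloor$. Since $d\ge1$ and $\lambda/\delta\le3/\eta$, the
hypothesis on $c$ gives
\begin{equation}\label{eq:h}
 h\ \ge\ \frac{cd}{2}-1\ \ge\ 32\rho d+\frac{216}{\eta}
  \ \ge\ 8\Bigl(4\rho d+\frac{9\lambda}{\delta}\Bigr).
\end{equation}

\begin{definition}\label{def:late}
For $W\subseteq\sC$, fix an ordering of the balls in which those of $W$ come
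last. The \emph{$W$-order} lists the requests by round and, within a round,
according to this ordering. A request sent by a client of $W$ is
\emph{$W$-late} if at least $h$ requests to the same server precede it in the
$W$-order. Let $L_t(W)$ be the number of $W$-late requests in rounds
$1,\dots,t$.
\end{definition}

\begin{lemma}[Late requests pay for rejections]\label{lem:late}
In every execution, for all $t\ge1$ and all $W\subseteq\sC$,
\begin{equation}\label{eq:late}
 Q_{t+1}(W)\le m(W)+2L_t(W).
\end{equation}
\end{lemma}

\begin{proof}
A ball sends one request in the first round and one more after each rejection.
So $Q_{t+1}(W)-m(W)$ is the number of requests of $W$ rejected in rounds
$1,\dots,t$.

Suppose that a server $u$ rejects in round $s\le t$. List in the $W$-order the
$k$ requests that $u$ receives in rounds $1,\dots,s$. By (T), $k\ge2h$. The $j$
requests that $W$ sends to $u$ in round $s$ are the last $j$ entries of this
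list, so $\min\{j,k-h\}$ of them are $W$-late. This is at least $j/2$, because
$k-h\ge k/2\ge j/2$. Summing over all such pairs $(u,s)$ gives \eqref{eq:late}.
\end{proof}

\smallskip
\noindent\textbf{Two Applications of the Tail Bound.}
For every round $t$ and every ball $b$, draw independently a uniformly random
neighbor $Y_{t,b}$ of the owner of $b$. If $b$ is alive at the start of round
$t$, its request goes to $Y_{t,b}$; otherwise $Y_{t,b}$ is ignored. Whether $b$
is alive depends only on earlier rounds. Suppose that we reveal these variables
one at a time, round by round, and count the requests with some property that is
decided when the request is revealed. By Lemma~\ref{lem:tail} in
Appendix~\ref{app:tool}, except with probability $e^{-\lambda}=n^{-3}$, the count
is at all times at most $\lambda$ plus twice the sum of the conditional
probabilities so far. Ignored variables contribute zero to both sums. We apply
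this to two kinds of counts.

\emph{Late requests.} Fix $W\in\sW$ and reveal each round in the ordering of
Definition~\ref{def:late}. Given the past, the probability that a request of
$v\in W$ is $W$-late is the fraction of servers in $N(v)$ that have received at
least $h$ of the preceding requests. Let $P_t(W)$ be the sum of these fractions
over the $Q_t(W)$ requests of $W$ in rounds $1,\dots,t$. Except with probability
$n^{-3}$,
\begin{equation}\label{eq:L}
 L_t(W)\le 2P_t(W)+\lambda\qquad\text{for all }t\ge1 .
\end{equation}

\emph{Requests into a neighborhood.} Fix $v\in\sC$ and reveal each round in any
fixed order. Let $R_t(v)$ be the number of requests received by the servers of
$N(v)$ in rounds $1,\dots,t$. Given the past, a request goes to a server $u$ with
probability at most $1/\delta$ if its sender lies in $N(u)$, and with probability
$0$ otherwise. So, except with probability $n^{-3}$,
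\begin{equation}\label{eq:R}
 R_t(v)\le\frac{2}{\delta}\sum_{u\in N(v)}Q_t(N(u))+\lambda
 \qquad\text{for all }t\ge1 .
\end{equation}

The order of exposure varies from one count to another, but all these events
concern the same variables $Y_{t,b}$. By the union bound, \eqref{eq:L} and
\eqref{eq:R} hold for all $W\in\sW$ and all $v\in\sC$ with probability at least
$1-(3n+1)/n^3\ge1-4/n^2$.

\medskip
\noindent\textbf{Wrapping up: A Deterministic Induction.}
Fix any execution in which all the inequalities \eqref{eq:L} and \eqref{eq:R}
hold. We prove \eqref{eq:key} for all $W\in\sW$ by induction on $t$. For $t=1$ we
have $Q_1(W)=m(W)$.

Assume \eqref{eq:key} at round $t$. Every server $u$ satisfies
$m(N(u))\le\rho d\delta$, and every client $v$ satisfies $\Delta_v\ge\delta$.
Hence \eqref{eq:R} and \eqref{eq:h} give
\[
 R_t(v)\le\frac{2\Delta_v}{\delta}\,(2\rho d\delta+4\lambda)+\lambda
 \le\Bigl(4\rho d+\frac{9\lambda}{\delta}\Bigr)\Delta_v
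 \le\frac{h\Delta_v}{8}.
\]
So, for every client $v$, at most $\Delta_v/8$ servers of $N(v)$ receive $h$ or
more requests in rounds $1,\dots,t$. Each of the fractions summed in $P_t(W)$ is
therefore at most $1/8$, and $P_t(W)\le Q_t(W)/8$. By \eqref{eq:late},
\eqref{eq:L} and the induction hypothesis, for every $W\in\sW$,
\[
 Q_{t+1}(W)\le m(W)+4P_t(W)+2\lambda
 \le m(W)+\tfrac12Q_t(W)+2\lambda
 \le 2m(W)+4\lambda .
\]
This proves Lemma~\ref{lem:key}, and with it Theorem~\ref{thm:main} and
Corollary~\ref{cor:raes}. \qed

\section{Conclusions and Future Work}

Once rejections are charged to late requests, the completion time and the work of
\saer\ are two instances of the estimate \eqref{eq:key}, and a third instance
keeps the feedback under control. We have made no attempt to optimize $c$, and it
would be interesting to find its best value in terms of $\eta$, $\rho$ and $d$.
Proposition~\ref{prop:lower} relies on the fact that a burned server never
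accepts again. It therefore says nothing about \raes, whose behavior at degree
$o(\log n)$ we do not address.

\begin{thebibliography}{9}
\bibitem{F73}
D.~Freedman.
\newblock Another note on the Borel--Cantelli lemma and the strong law, with the
Poisson approximation as a by-product.
\newblock {\em Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Mathematical Tools}\label{app:tool}

\begin{lemma}[Tail bound for dependent trials, cf.\ \cite{F73,HRMS20}]
\label{lem:tail}
Let $(\sF_i)_{i\ge0}$ be a filtration. For $i\ge1$, let $X_i\in\{0,1\}$ be
$\sF_i$-measurable and let $p_i=\Prc{X_i=1\mid\sF_{i-1}}$. For every $\lambda>0$,
with probability at least $1-e^{-\lambda}$,
\[
 \sum_{i=1}^kX_i\le2\sum_{i=1}^kp_i+\lambda\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Let $M_k=\exp\bigl(\sum_{i\le k}(X_i-2p_i)\bigr)$, so that $M_0=1$. Since
\[
 \Ex{e^{X_i}\mid\sF_{i-1}}=1+(e-1)p_i\le e^{2p_i},
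\]
the sequence $(M_k)$ is a nonnegative supermartingale. Let $\tau$ be the first
$k$ with $M_k>e^\lambda$. For every $k$ we have
$e^{\lambda}\,\Prc{\tau\le k}\le\Ex{M_{\min\{k,\tau\}}}\le1$. Letting
$k\to\infty$ gives $\Prc{\tau<\infty}\le e^{-\lambda}$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $q=\lfloor c\rfloor+1$ and $\varepsilon=1/(2dq\log(eq))$. For each positive
multiple $\Delta$ of $q$, let $n=\Delta\lceil e^{\Delta/\varepsilon}\rceil$. Then
$\Delta\le\varepsilon\log n$, and $\Delta/\log n\to\varepsilon$ as
$\Delta\to\infty$. Let $G$ be the disjoint union of $n/\Delta$ copies of
$K_{\Delta,\Delta}$.

Split the servers of one copy into $q$ groups of size $\Delta/q$. Call the copy
\emph{blocked} if, for each $i=1,\dots,q$, in round $i$ every server of the
$i$-th group receives exactly $dq$ requests. Such a round uses all $d\Delta$
balls of the copy. Since $dq>cd$, it burns the whole group and leaves every ball
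alive. Thus after $q$ rounds a blocked copy has alive balls and only burned
servers, and the protocol never terminates.

Given that the first $i-1$ rounds are as required, round $i$ is as required with
probability
\[
 \frac{(d\Delta)!}{((dq)!)^{\Delta/q}\,\Delta^{d\Delta}}
 \ \ge\ \frac{(d\Delta/e)^{d\Delta}}{(dq)^{d\Delta}\,\Delta^{d\Delta}}
 \ =\ (eq)^{-d\Delta}.
\]
So each copy is blocked with probability at least
$(eq)^{-dq\Delta}=e^{-\Delta/(2\varepsilon)}\ge n^{-1/2}$. The copies evolve
independently, and the probability that none of them is blocked is at most
$\exp(-\sqrt n/\Delta)=o(1)$. \qed

\end{document}
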